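# Efficiency Bounds and Double Robustness with Slowly Learned Conditioning Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study restrictions $\mathbb E[R(W,\theta)-G(X,\theta,V)\mid X,V]=0$ in which $V=\mathbb E[T\mid S]$ is learned in a first stage and $X$ is part of $S$. All that is known about the learners of $\mathbb E[T\mid S]$ and $\mathbb E[R\mid S]$ is a pair of error bounds $r_N$ and $s_N$. Existing debiased inference requires $r_N=o(N^{-1/4})$. We determine what is possible when the first stage is slower. We assume bounded data, a smooth residual, nondegenerate noise, and a density for $V$ that is bounded above and below on a cube. We also assume that the restriction fails, uniformly, once all of $S$ is conditioned on.

If $G=0$, the conditional restriction then carries exactly the local information in instruments that are affine in $V$, provided $r_Ns_N=o(N^{-1/2})$. If $G$ is affine in $V$ with slope bounded away from zero, only functions of $X$ remain informative. If $G$ is uniformly far from a ratio of affine functions, root-$N$ estimation is impossible. We derive exact local minimax bounds away from the critical rates and a necessary and sufficient condition for root-$N$ estimation. The bounds are attained by an estimator that uses a kernel criterion only to choose among roots. For $G=0$ and affine instruments of full rank, it preserves identification and needs only the product condition, however slowly $r_N$ tends to zero.

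**Keywords:** Conditional Moment Restrictions, Generated Regressor, Double Robustness, Structure-Agnostic Estimation, Local Asymptotic Minimax Bound

**JEL classification:** C13, C14, C26

## 1 Introduction

In production, selection and instrumental-variable models, a parameter $\theta_0$ is often identified by a conditional moment restriction (CMR)
$$
\mathbb E[\rho(W,\theta_0,V)\mid X,V]=0,\qquad V=\mathbb E[T\mid S]. \tag{1.1}
$$
The conditioning variable $V$ is a regression function and has to be learned from data.

Applied work usually replaces (1.1) with a few instruments that are affine in $V$, such as $(1,X,V)$ in Ackerberg, Caves and Frazer (2015). This can destroy identification (Domínguez and Lobato, 2004), and Yang and Kimoto (2026) find four roots of such equations in Chilean plant data. Building on Escanciano and Terschuur (2026), they use the whole restriction through a positive definite kernel and debias the resulting score. Their theory requires a first-stage error of order $o(N^{-1/4})$. The title of their Section 5 mentions double robustness, but they give no result on it.

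The $N^{-1/4}$ rate is demanding when $S$ has more than a few coordinates. We ask whether any procedure can do without it, and how much of the restriction such a procedure can use. We answer both questions for residuals $\rho=R(W,\theta)-G(X,\theta,v)$ with $X$ a function of $S$. The researcher has black-box estimates of $\mathbb E[T\mid S]$ and $\mathbb E[R\mid S]$ with errors at most $r_N$ and $s_N$.

Our main result, Theorem 2, says that first-stage error hides every implication of the CMR except a short list. Take $G=0$, and take any law within a small multiple of $r_N^2$ of the truth that satisfies only the affine-instrument equations. At every sample size, that law is indistinguishable from laws that satisfy the full CMR and both error bounds. For affine $G$, the list shrinks to instruments that depend on $X$ alone. For curved $G$, it is empty.

Theorem 3 draws the statistical consequences. When $r_N$ is of larger order than $N^{-1/4}$, no estimator improves on the efficiency bound of the surviving instruments. The theorem gives the exact bound in each noncritical regime in which the usual rate conditions fail, and it characterizes when root-$N$ estimation is possible. For curved $G$, the $N^{-1/4}$ rate is necessary no matter how small $r_Ns_N$ is. Theorem 4 gives minimax rates.

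The nonlinear instruments still separate distant roots. The estimator in Theorem 1 uses the kernel for that purpose and the surviving instruments for inference. It preserves identification and attains the bounds.

The closest lower bounds are the structure-agnostic ones of Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2025); see also Liu, Mukherjee and Robins (2026). They show that the product or squared remainder of a debiased estimator of a given functional cannot be improved in order. In (1.1) the researcher can choose among infinitely many moments, so a lower bound for one of them settles nothing. A least favorable law must satisfy all of them exactly, with a conditioning $\sigma$-field that moves with the perturbation. Constructing such laws is our main technical step, and it yields variance bounds as well as rates.

We take the first-stage correction from the literature on generated regressors (Hahn and Ridder, 2013; Mammen, Rothe and Schienle, 2016; Escanciano and Pérez-Izquierdo, 2026). That an orthogonal moment is doubly robust when it is affine in the nuisance function is due to Chernozhukov et al. (2022). Hiding structure in rapid oscillations of a regression function is an old idea; see Robins and Ritov (1997).

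Our lower bounds need the boundedness, support and nondegeneracy conditions of Section 3.2. They do not cover laws under which conditioning on all of $S$ is valid. They also leave open what can be gained from smoothness (Robins et al., 2008), from knowledge of the learner's function class (Gu et al., 2026), or from further learned functions. Control-function models that condition on a continuous endogenous regressor are outside our framework.

Section 2 gives an example and Section 3 the framework. Section 4 presents the estimator and Section 5 the lower bounds. Section 6 concludes. All proofs are in the appendix.

## 2 Motivating Example

**Model.** Let $V$ and $U$ be unknown functions of $S$. Suppose $V$ is uniform on $[0,1]$, that $U,\epsilon_T,\epsilon_Y$ are symmetric random signs, and that all four are independent. Let $(\epsilon_T,\epsilon_Y)$ also be independent of $S$. We observe $S$ and
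$$
T=V+\epsilon_T,\qquad D=\sqrt2\cos(2\pi V)+\delta\sqrt{12}\,(V-\tfrac12),\qquad Y=\theta_0D+U+\epsilon_Y .
$$
The direct effect $U$ makes $S$ an invalid conditioning variable, but $\mathbb E[Y-\theta_0D\mid V]=0$.

**A fast first stage.** For an instrument $a(V)$, the orthogonal moment at the truth is $a(V)(U+\epsilon_Y)+a'(V)U\epsilon_T$. The resulting estimator has asymptotic variance
$$
\{2\,\mathbb E[a(V)^2]+\mathbb E[a'(V)^2]\}\big/\mathbb E[a(V)D]^2 .
$$
The cosine instrument gives $2+4\pi^2\approx41.5$ for every $\delta$. The best affine instrument gives $14/\delta^2$.

**A slow first stage.** Even with $U$ known, the orthogonal moment has bias close to $-\frac12\mathbb E[Ua''(V)(\widehat V-V)^2]$. If the size of the first-stage error varies with $U$, this bias can imitate a change in $\theta$. Only affine instruments are immune.

Let $r_N=N^{-1/5}$ and $s_N=N^{-1/3}$. Theorem 3 shows that $14/\delta^2$ is then the minimax variance over all estimators. For $\delta=0.1$ it equals $1{,}400$. For $\delta=0$ the CMR still identifies $\theta_0$ with a nonzero Jacobian, yet by Theorem 4 the minimax rate is $N^{-2/5}$.

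## 3 Econometric framework

### Basic Notation

We write $|\cdot|$ for Euclidean, Frobenius and Hilbert-space norms, and $\mathbb E_0$ for expectation under a reference law $P_0$. For two laws, $\operatorname{dist}(P,P')=\|dP/dP'-1\|_\infty$. The function norm $\|\cdot\|$ is either that of $L^2(P_0)$ or that of $L^\infty(P_0)$. Every result holds for both choices.

### 3.1 Data and conditional moment restrictions

We observe $N$ i.i.d. copies of a random vector $W$. It includes regressors $S$ and a first-stage outcome $T\in\mathbb R^d$. The vector $X$ is a function of $S$ and may be constant. The scalar residual is
$$
\rho(W,\theta,v)=R(W,\theta)-G(X,\theta,v),\qquad \theta\in\Theta\subset\mathbb R^p,
$$
with $R$ and the link $G$ known. For a law $P$, put
$$
\eta_P(S)=\mathbb E_P[T\mid S],\qquad \mu_P(S,\theta)=\mathbb E_P[R(W,\theta)\mid S].
$$
The model $\mathcal M$ consists of the pairs $(P,\theta)$ with $\mathbb E_P[\rho(W,\theta,\eta_P(S))\mid X,\eta_P(S)]=0$.

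**Example 1 (Predicted instruments).** Take $R=Y-\theta^\top D$ and $G=0$. Direct effects of $S$ are allowed if they have mean zero given $(X,V)$. This is a conditional form of the restriction in Kolesár et al. (2015).

**Example 2 (Production functions).** In Example 1 of Yang and Kimoto (2026), $T=Y_1$, $R=Y_2-\beta X_2$ and $G=\alpha(v-\beta X_1)$. A nonlinear law of motion for productivity makes $G$ nonlinear in $v$.

Whenever $G$ is affine in $v$, the same CMR can also be written with $R-G(X,\theta,T)$ in place of $R$ and zero in place of $G$. The two versions differ in which regression the second learner estimates, and our results apply to each.

**Example 3 (Sample selection).** Let $T$ indicate selection. With normal errors, $R=T(Y-\beta^\top X)$, and $G$ is a coefficient times the standard normal density at its $v$-quantile.

### 3.2 Assumptions

Fix $(P_0,\theta_0)\in\mathcal M$. From now on, $V=\eta_{P_0}(S)$ and $\mu_0=\mu_{P_0}(S,\theta_0)$ denote these fixed functions of $S$, whichever law is in force. Let $\mathcal V$ be a compact convex set containing $[0,1]^d$ in its interior, and fix $\lambda>0$.

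**Assumption 1 (Regularity).** $\Theta$ is compact and convex, and $T$ is bounded. $R$ is twice continuously differentiable in $\theta$. $G$ is three times continuously differentiable in $(\theta,v)\in\Theta\times\mathcal V$. Both functions and these derivatives are uniformly bounded.

**Assumption 2 (Reference law).** The following hold under $P_0$.

(a) $\theta_0\in\operatorname{int}\Theta$ is the only solution of the CMR, and $\mathbb E_0[\nabla_\theta\rho(W,\theta_0,V)\mid X,V]$ has a nonsingular second-moment matrix.

(b) Given $X$, $V$ has a density $f$ on $[0,1]^d$ with $\lambda\le f\le1/\lambda$.

(c) The covariance matrix of $(T^\top,R(W,\theta_0))^\top$ given $S$ is at least $\lambda I$.

(d) $\operatorname{Var}_0(\mu_0\mid X,V)\ge\lambda$.

Part (a) is the identification condition of Yang and Kimoto (2026). The cube in (b) is a normalization, because an $X$-dependent invertible affine change of $T$ preserves the form of the model. Part (d) is a uniform version of the alternative in their Hausman test. It says that conditioning on $S$ is invalid, which is the case in which a generated conditioning variable is needed.

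**Assumption 3 (Shape of the link).** One of the following holds, and it defines the integer $q$.

- *Flat* ($q=d+1$): $G=0$.
- *Affine* ($q=1$): $G$ is affine in $v$ for every $\theta$, and $|\nabla_vG(X,\theta_0,v)|\ge\lambda$.
- *Curved* ($q=0$): for every affine function $a(v)$ whose coefficient vector has norm one, $\mathbb E_0\big[|\nabla_v^2(aG)(X,\theta_0,V)|^2\mid X\big]\ge\lambda$.

At a given $X$, the last expectation vanishes for some $a$ exactly when $G$ is a ratio of two affine functions on the cube. Quadratic links, logistic links and the link in Example 3 are not such ratios.

We treat the learners $\widehat\eta(S)$ and $\widehat\mu(S,\theta)$ as nonrandom, as after conditioning on an independent training sample. The laws compatible with them form the class
$$
\mathcal P_N=\big\{(Q,\theta)\in\mathcal M:\ \|\eta_Q-\widehat\eta\|\le r_N,\ \ \|\mu_Q(\cdot,\theta)-\widehat\mu(\cdot,\theta)\|\le s_N,\ \ \operatorname{dist}(Q,P_0)\le\zeta_N\big\}.
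$$

**Assumption 4 (Learners).**

(a) $r_N,s_N,\zeta_N$ are positive and tend to zero, $\sqrt N s_N\to\infty$, and $\zeta_N/(r_N+s_N)\to\infty$.

(b) $\widehat\eta$ takes values in $\mathcal V$. The function $\widehat\mu$ and its first two $\theta$-derivatives are bounded uniformly in $N$.

(c) $\|\widehat\eta-\eta_{P_0}\|\le r_N/2$ and $\sup_\theta\|\widehat\mu(\cdot,\theta)-\mu_{P_0}(\cdot,\theta)\|\le s_N/2$.

The radius $\zeta_N$ localizes the problem so that an efficiency bound is defined. It may shrink arbitrarily slowly. Part (c) places $P_0$ well inside the class and is used only for lower bounds.

### 3.3 Affine instruments and the kernel

Let $a^{(k)}(v)$ collect the first $k$ coordinates of $(1,v^\top)^\top$, for $k\in\{0,1,d+1\}$. In each case of Assumption 3, $a^{(q)}G$ is affine in $v$. For $k\ge1$, define
$$
\varphi_k=a^{(k)}(V)\rho(W,\theta_0,V)+\nabla_v\big[a^{(k)}(v)\{\mu_0-G(X,\theta_0,v)\}\big]_{v=V}(T-V),
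$$
$$
D_k(X)=\mathbb E_0[a^{(k)}(V)\nabla_\theta\rho(W,\theta_0,V)^\top\mid X],\qquad \Omega_k(X)=\mathbb E_0[\varphi_k\varphi_k^\top\mid X],
$$
$$
\mathcal I_k=\mathbb E_0[D_k^\top\Omega_k^{-1}D_k],\qquad \mathcal I_0=0 .
$$
Assumptions 2(b) and 2(c) give $\Omega_k\succeq\lambda\mathbb E_0[a^{(k)}a^{(k)\top}\mid X]$, so $\Omega_k^{-1}$ is bounded.

The matrix $\mathcal I_1$ is the information in instruments that depend on $X$ alone. The matrix $\mathcal I_{d+1}$ is the information in instruments that are affine in $V$ with $X$-dependent coefficients. Both have the form familiar from Chamberlain (1987) and Ackerberg et al. (2014).

Let $\mathsf K(x,v)$ be the feature map of a Gaussian kernel with a fixed bandwidth. It takes values in a separable Hilbert space, and its $v$-derivatives of each order are bounded. The kernel is integrally strictly positive definite: for square-integrable $g$, $\mathbb E_0[\mathsf K(X,V)g(X,V)]=0$ implies $g=0$ almost surely.

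## 4 A doubly robust estimator and its large-sample properties

### 4.1 Bias of the orthogonal moment

Let $A(x,v)$ be a bounded Hilbert-valued instrument with two bounded continuous $v$-derivatives. Put $F(v)=A(X,v)\{\widehat\mu(S,\theta)-G(X,\theta,v)\}$ and
$$
\psi_A(W,\theta)=A(X,\widehat\eta)\rho(W,\theta,\widehat\eta)+\nabla F(\widehat\eta)(T-\widehat\eta),\qquad \widehat\Psi_A(\theta)=\frac1N\sum_{i=1}^N\psi_A(W_i,\theta).
$$

**Lemma 1.** *Suppose Assumptions 1, 2 and 4 hold. Uniformly over $(Q,\theta)\in\mathcal P_N$, $|\mathbb E_Q\psi_A(W,\theta)|=O(r_Ns_N+r_N^2)$. If $A=H(x)a^{(k)}(v)$ for a bounded matrix $H$ and Assumption 3 holds, the bound improves to $O(b_{N,k})$, where*
$$
b_{N,k}=\mathbf 1\{k>1\}\,r_Ns_N+\mathbf 1\{k>q\}\,r_N^2 .
$$

**Proof of Lemma 1:** See Appendix A.1.

### 4.2 The estimator

**Definition 1.** Fix $k\in\{1,d+1\}$. Let $\widehat H(x)$ be nonrandom, uniformly bounded $p\times k$ matrices that converge in $L^2(P_0)$ to some $H$. Choose $\Lambda_N\to\infty$ with $\Lambda_N(N^{-1/2}+b_{N,k})\to0$. Define
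$$
\widehat\theta_k\in\operatorname*{argmin}_{\theta\in\Theta}\ \Lambda_N\big|\widehat\Psi_{\widehat Ha^{(k)}}(\theta)\big|+\big|\widehat\Psi_{\mathsf K}(\theta)\big| .
$$
Let $\widehat\theta_{\mathsf K}$ minimize the second term alone.

The norms are not squared, so the first term acts as an exact penalty. It forces the estimator toward a root of the affine equations, and the kernel term decides which root. The choice $\Lambda_N=\log N$ works whenever $b_{N,k}$ decays polynomially.

**Theorem 1.** *Suppose Assumptions 1–4 hold. The following statements hold along every sequence $(Q_N,\theta_N)\in\mathcal P_N$.*

*(i) $\widehat\theta_{\mathsf K}-\theta_N=O_P(N^{-1/2}+r_Ns_N+r_N^2)$.*

*(ii) If $J=\mathbb E_0[HD_k]$ is nonsingular, then $\widehat\theta_k-\theta_N=O_P(N^{-1/2}+b_{N,k})$.*

*(iii) If also $\sqrt N\,b_{N,k}\to0$, then*
$$
\sqrt N(\widehat\theta_k-\theta_N)\overset d\longrightarrow\mathcal N\big(0,\ J^{-1}\mathbb E_0[H\Omega_kH^\top]J^{-\top}\big).
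$$
*When $\mathcal I_k$ is nonsingular and $H=D_k^\top\Omega_k^{-1}$, this variance is $\mathcal I_k^{-1}$.*

**Proof of Theorem 1:** See Appendix A.2.

The affine equations may have any number of other roots, and $\widehat H$ needs no rate of convergence. For a flat link and $k=d+1$, the only rate condition in (iii) is $r_Ns_N=o(N^{-1/2})$.

## 5 Indistinguishability, efficiency bounds, and minimax rates

### 5.1 What first-stage error hides

**Theorem 2.** *Suppose Assumptions 1–3 hold. There are constants $\epsilon_0,C>0$ such that, for each $r\in(0,\epsilon_0]$, there is a law $\bar P_r$ with the following properties.*

*(i) $\bar P_r$ has the same conditional law of $W$ given $S$ as $P_0$, and $\operatorname{dist}(\bar P_r,P_0)\le Cr$. For a flat link, $\bar P_r=P_0$.*

*(ii) Let $(P,\theta)$ satisfy $\operatorname{dist}(P,\bar P_r)+|\theta-\theta_0|\le\epsilon_0r^2$ and*
$$
\mathbb E_P\big[a^{(q)}(\eta_P)\,\rho(W,\theta,\eta_P)\mid X\big]=0 . \tag{5.1}
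$$
*Then there are pairs $(Q_m,\theta)\in\mathcal M$, $m\ge1$, such that*
$$
\|\eta_{Q_m}-\eta_{P_0}\|_\infty\le r/2,\qquad \mu_{Q_m}(\cdot,\theta)=\mu_P(\cdot,\theta),\qquad \operatorname{dist}(Q_m,P_0)\le Cr .
$$
*The law of $S$ is the same under $Q_m$ and $P$. For every $N$ and every bounded statistic $g(W_1,\dots,W_N)$, $\mathbb E_{Q_m}g\to\mathbb E_Pg$ as $m\to\infty$.*

*Condition (5.1) holds at $(\bar P_r,\theta_0)$, and it is empty for a curved link.*

**Proof of Theorem 2:** See Appendix A.3.

The pair $(P,\theta)$ may violate every implication of the CMR other than (5.1), while each $(Q_m,\theta)$ satisfies the CMR exactly. When $r^2$ is of larger order than $N^{-1/2}$, the neighborhood in (ii) contains all bounded root-$N$ perturbations. Locally, the researcher then faces the model (5.1).

### 5.2 Efficiency bounds

A *loss* is a bounded continuous function $\ell:\mathbb R^p\to[0,\infty)$ with symmetric convex sublevel sets. An estimator $\widetilde\theta$ is *uniformly root-$N$ consistent* if $\sqrt N(\widetilde\theta-\theta)$ is bounded in probability uniformly over $(Q,\theta)\in\mathcal P_N$. The lower bounds allow $\widetilde\theta$ to depend on $P_0$, the learners and their error bounds.

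**Theorem 3.** *Suppose Assumptions 1–4 hold.*

*(i) Suppose either that $\sqrt Nr_N^2\to\infty$ and $k=q$, or that $\sqrt Nr_Ns_N\to\infty$ and $k=1$. If $\mathcal I_k$ is singular, no estimator is uniformly root-$N$ consistent. Otherwise, for every estimator and every loss,*
$$
\liminf_{N\to\infty}\ \sup_{(Q,\theta)\in\mathcal P_N}\mathbb E_Q\,\ell\big(\sqrt N(\widetilde\theta-\theta)\big)\ \ge\ \int\ell\,d\mathcal N(0,\mathcal I_k^{-1}). \tag{5.2}
$$

*(ii) In each of the three regimes below, if $\mathcal I_k$ is nonsingular, then (5.2) holds and is attained by $\widehat\theta_k$ with $H=D_k^\top\Omega_k^{-1}$.*

| | $\sqrt N r_N^2\to0$ | $\sqrt N r_N^2\to\infty$ |
|---|---|---|
| $\sqrt N r_Ns_N\to0$ | (usual conditions hold) | $k=q$ |
| $\sqrt N r_Ns_N\to\infty$ | $k=1$ | $k=\min(q,1)$ |

*(iii) A uniformly root-$N$ consistent estimator exists if and only if both of the following hold:*

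- *$r_N^2=O(N^{-1/2})$, or $\mathcal I_q$ is nonsingular;*
- *$r_Ns_N=O(N^{-1/2})$, or $\mathcal I_1$ is nonsingular.*

**Proof of Theorem 3:** See Appendix A.4.

For a flat link in the upper right cell, optimally weighted conventional instruments are efficient. No choice of kernel, bandwidth or sieve improves on them. For a curved link, $\mathcal I_q=0$, so root-$N$ estimation requires $r_N=O(N^{-1/4})$.

### 5.3 Minimax rates

We call $e_N$ the *minimax rate* if some estimator has error $O_P(e_N)$ uniformly over $\mathcal P_N$ and, for some $c_1>0$,
$$
\liminf_N\ \inf_{\widetilde\theta}\ \sup_{\mathcal P_N}Q(|\widetilde\theta-\theta|\ge c_1e_N)>0 .
$$
We say that $a^{(k)}$ *leaves a continuum* if the solutions of $\mathbb E_0[a^{(k)}(V)\rho(W,\theta,V)\mid X]=0$ include a connected set that contains $\theta_0$ and another point.

**Theorem 4.** *Suppose Assumptions 1–4 hold. For a flat link, the minimax rate is*

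*(a) $N^{-1/2}$ if $\mathcal I_1$ is nonsingular;*

*(b) $N^{-1/2}+r_Ns_N$ if $\mathcal I_{d+1}$ is nonsingular and $a^{(1)}$ leaves a continuum;*

*(c) $N^{-1/2}+r_Ns_N+r_N^2$ if $a^{(d+1)}$ leaves a continuum.*

*These cases are exhaustive when $R$ is affine in $\theta$. For a curved link, the minimax rate is $N^{-1/2}+r_N^2$ if $\mathcal I_1$ is nonsingular or $s_N=O(r_N)$.*

**Proof of Theorem 4:** See Appendix A.5.

## 6 Conclusion

A CMR with a generated conditioning variable rules out distant parameter values, and it supplies local information. Under our assumptions, the first role survives any consistent first stage. The second changes at the rate $N^{-1/4}$. With a slower black-box first stage, only moments that are affine in the generated variable remain informative, and the shape of the link determines which ones exist.

We have not determined the exact risk when $\sqrt Nr_N^2$ or $\sqrt Nr_Ns_N$ has a finite positive limit.

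## A Proofs of the main results

We begin with notation and four lemmas, which are proved at the end. Constants $C$, and those implicit in $O(\cdot)$, are uniform in the data and do not depend on $N$, $r$, $s$, $t$ or $\epsilon_0$.

**The grid.** Given a small $r>0$, let $n=\lceil3\sqrt d/r\rceil$ and $h=1/n$, so that $h\asymp r$.

- The *nodes* are $j\in\{0,\dots,n+1\}^d$, located at $v_j=(j-\frac12\mathbf 1)h\in\mathcal V$.
- For $c\in\{1,\dots,n\}^d$, *cell* $c$ is the cube of side $h$ centered at $v_c$. Its *block* is $\mathcal B_c=c+\{-1,0,1\}^d$.
- $\mathsf c=\mathsf c(S)$ is the cell containing $V$. We write $1_c=\mathbf 1\{\mathsf c=c\}$ and $u=(V-v_{\mathsf c})/h\in[-\frac12,\frac12]^d$.

For $j\in\mathcal B_{\mathsf c}$ we have $|v_j-V|\le\frac32h\sqrt d\le r/2$.

For an array $y=(y_j)$ and a function $a$, write $\langle y,a\rangle=\sum_jy_ja(v_j)$. Call $y$ *balanced* if $\langle y,a\rangle=0$ for every affine $a$. With $e_i$ the coordinate vectors and $\xi\in\mathbb R^d$, define
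$$
\pi_j(\xi)=\tfrac12\sum_{i=1}^d\xi_i\big(\mathbf 1\{j=\mathsf c+e_i\}-\mathbf 1\{j=\mathsf c-e_i\}\big).
$$
Then $\sum_j\pi_j(\xi)=0$ and $\sum_j\pi_j(\xi)v_j=h\xi$.

**Shifting conditional means.** Let $(P,\theta)$ be close to $(P_0,\theta_0)$, and put $Z=(T^\top,R(W,\theta))^\top$. By Assumption 2(c), $\Sigma=\operatorname{Var}_P(Z\mid S)\succeq\lambda I/2$. For an $S$-measurable vector $y$, let $L[y]=y^\top\Sigma^{-1}(Z-\mathbb E_P[Z\mid S])$. Then
$$
|L[y]|\le C|y|,\qquad \mathbb E_P[L[y]\mid S]=0,\qquad \mathbb E_P[L[y]Z\mid S]=y. \tag{A.1}
$$
For small $y$, the density $1+L[y]$ therefore preserves the law of $S$ and shifts $(\eta_P,\mu_P(\cdot,\theta))$ by $y$.

**Lemma A.1.** *Suppose Assumptions 1 and 2 hold. For small $r$, there are a law $\bar P_r$ satisfying Theorem 2(i) and weights $\bar w_j(S)$ that vanish off $\mathcal B_{\mathsf c}$ and are at least $12^{-d}/2$ on it, such that*
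$$
\sum_j\bar w_j=1,\qquad\sum_j\bar w_jv_j=V,\qquad \mathbb E_{\bar P_r}\big[1_c\bar w_j\{\mu_0-G(X,\theta_0,v_j)\}\mid X\big]=0\ \text{ for all }c,j .
$$

For a pair $(P,\theta)$, write $\mu=\mu_P(S,\theta)$ and $G_j=G(X,\theta,v_j)$, and define
$$
w_j=\bar w_j+\pi_j\big((\eta_P-V)/h\big),\qquad \nu_j(P,\theta)=\mathbb E_P[w_j(\mu-G_j)\mid X]. \tag{A.2}
$$
Then $\sum_jw_j=1$ and $\sum_jw_jv_j=\eta_P$. The array $\nu$ measures the violation of the CMR when the first stage is moved at random to $v_j$ with probability $w_j$.

An array $\nu=\sum_c\nu_c$ has *size $t$* if each $\nu_c$ is supported in $\mathcal B_c$ and
$$
|\nu_{c,j}|\le th^{d-1},\qquad|\langle\nu_c,1\rangle|\le th^d .
$$

**Lemma A.2.** *Let $\nu=\sum_c\nu_c$ have size $t$.*

*(i) If $\langle\nu,1\rangle=0$, then $\nu=\sum_c\beta_c$ with $\langle\beta_c,1\rangle=0$ and $|\beta_{c,j}|\le Cth^{d-1}$.*

*(ii) If $\nu$ is balanced, then $\nu=\sum_c\gamma_c$ with each $\gamma_c$ balanced and $|\gamma_{c,j}|\le Cth^{d-2}$.*

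*The arrays $\beta_c$ and $\gamma_c$ are supported in $\mathcal B_c$ and depend linearly on $(\nu_c)$.*

**Lemma A.3.** *Suppose Assumption 2(b) holds and $P\ll P_0$. Let $e$ range over a finite set, let $w_e(S)\ge0$ sum to one, and let $F_e(S)$ be bounded vectors. There is a measurable choice $e(S)$ with $\mathbb E_P[F_{e(S)}\mid X]=\mathbb E_P[\sum_ew_eF_e\mid X]$.*

**Lemma A.4.** *Suppose Assumptions 1–3 hold. There is $\epsilon_0>0$ for which the following is true. Let $0<r\le\epsilon_0$, $0\le s\le\epsilon_0$, $t=\operatorname{dist}(P,\bar P_r)+|\theta-\theta_0|$ and $\nu=\nu(P,\theta)$. Suppose that either*

*(i) $t\le\epsilon_0r^2$ and $\langle\nu,a^{(q)}\rangle=0$, or*

*(ii) $t\le\epsilon_0rs$ and $\langle\nu,1\rangle=0$.*

*Then there are $(Q_m,\theta)\in\mathcal M$, with the same law of $S$ as $P$, such that*
$$
\|\eta_{Q_m}-V\|_\infty\le r/2,\qquad\|\mu_{Q_m}(\cdot,\theta)-\mu\|_\infty\le s/4,\qquad\operatorname{dist}(Q_m,P_0)\le C(r+s),
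$$
*and $\mathbb E_{Q_m}g\to\mathbb E_Pg$ for every bounded statistic $g$ of any fixed number of observations.*

### A.1 Proof of Lemma 1

Write $\eta=\eta_Q$ and $\mu=\mu_Q(S,\theta)$. Since $|\eta-V|\le C\zeta_N$, we have $\eta\in\mathcal V$ for large $N$. Conditioning on $S$ gives
$$
\mathbb E_Q\psi_A=\mathbb E_Q\big[F(\widehat\eta)+A(X,\widehat\eta)(\mu-\widehat\mu)+\nabla F(\widehat\eta)(\eta-\widehat\eta)\big].
$$
The CMR gives $0=\mathbb E_Q[F(\eta)+A(X,\eta)(\mu-\widehat\mu)]$. Subtracting,
$$
\mathbb E_Q\psi_A=\mathbb E_Q\big[F(\widehat\eta)+\nabla F(\widehat\eta)(\eta-\widehat\eta)-F(\eta)\big]+\mathbb E_Q\big[\{A(X,\widehat\eta)-A(X,\eta)\}(\mu-\widehat\mu)\big].
$$
The first term is $O(r_N^2)$ by Taylor's theorem. The second is $O(r_Ns_N)$ by the Cauchy–Schwarz inequality. For $A=Ha^{(k)}$, the first vanishes if $k\le q$, because $F$ is then affine. The second vanishes if $k=1$. ∎

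### A.2 Proof of Theorem 1

Let $A_N$ be either $\mathsf K$ or $\widehat Ha^{(k)}$, and let $A$ be its limit. Put $\Psi_A(\theta)=\mathbb E_0[A(X,V)\rho(W,\theta,V)]$, and let $J_A$ be its Jacobian at $\theta_0$. For $A=Ha^{(k)}$, $J_A=J$.

**Step 1.** We have $\|\widehat\eta-V\|\le r_N+C\zeta_N\to0$. The correction term in $\psi_{A_N}$ and its $\theta$-derivative are bounded functions of $S$ times $T-\widehat\eta$, so their means are $O(r_N)$. Hence $\mathbb E_{Q_N}\psi_{A_N}(W,\theta)\to\Psi_A(\theta)$ for each $\theta$, and $\mathbb E_{Q_N}\nabla_\theta\psi_{A_N}(W,\theta_0)\to J_A$.

The function $\psi_{A_N}$ and its first two $\theta$-derivatives are bounded. Chebyshev's inequality in Hilbert space and compactness of $\Theta$ therefore give
$$
\sup_\theta|\widehat\Psi_{A_N}(\theta)-\Psi_A(\theta)|=o_P(1). \tag{A.3}
$$
They also give, for any random $\theta',\theta''$ that converge to $\theta_0$ in probability,
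$$
\widehat\Psi_{A_N}(\theta')-\widehat\Psi_{A_N}(\theta'')=J_A(\theta'-\theta'')+o_P(|\theta'-\theta''|). \tag{A.4}
$$
Write $\widehat\Psi=\widehat\Psi_{\widehat Ha^{(k)}}$ and $\varepsilon_N=N^{-1/2}+b_{N,k}$. By Lemma 1 and Chebyshev's inequality,
$$
|\widehat\Psi_{\mathsf K}(\theta_N)|=O_P(N^{-1/2}+r_Ns_N+r_N^2),\qquad|\widehat\Psi(\theta_N)|=O_P(\varepsilon_N). \tag{A.5}
$$

**Step 2.** By Assumption 2(a) and strict positive definiteness, the continuous function $\Psi_{\mathsf K}$ vanishes only at $\theta_0$, and $J_{\mathsf K}$ is injective. By (A.5), both criteria in Definition 1 are $o_P(1)$ at $\theta_N$. So $|\widehat\Psi_{\mathsf K}|=o_P(1)$ at each of $\theta_N$, $\widehat\theta_{\mathsf K}$ and $\widehat\theta_k$. By (A.3), all three converge to $\theta_0$.

Since $|\widehat\Psi_{\mathsf K}(\widehat\theta_{\mathsf K})|\le|\widehat\Psi_{\mathsf K}(\theta_N)|$, equations (A.4) and (A.5) prove (i).

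**Step 3.** Let $\theta^*=\theta_N-J^{-1}\widehat\Psi(\theta_N)$. It lies in $\Theta$ with probability tending to one, and (A.4) gives $\widehat\Psi(\theta^*)=o_P(\varepsilon_N)$. Compare the criterion at $\widehat\theta_k$ and at $\theta^*$. Because $\widehat\Psi_{\mathsf K}$ is Lipschitz,
$$
|\widehat\Psi(\widehat\theta_k)|\le|\widehat\Psi(\theta^*)|+C\Lambda_N^{-1}|\widehat\theta_k-\theta^*| .
$$
By (A.4), it follows that $|J(\widehat\theta_k-\theta^*)|\le2|\widehat\Psi(\theta^*)|+o_P(|\widehat\theta_k-\theta^*|)$. Hence $\widehat\theta_k-\theta^*=o_P(\varepsilon_N)$, which proves (ii).

**Step 4.** If $\sqrt Nb_{N,k}\to0$, then $\sqrt N(\widehat\theta_k-\theta_N)=-J^{-1}\sqrt N\widehat\Psi(\theta_N)+o_P(1)$. The summands of $\widehat\Psi(\theta_N)$ are bounded and have mean $o(N^{-1/2})$. They converge to $H\varphi_k$ in $L^2(P_0)$, because
$$
\|\widehat\mu(\cdot,\theta_N)-\mu_0\|\le s_N+C\zeta_N+C|\theta_N-\theta_0|\to0 .
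$$
The Lindeberg central limit theorem proves (iii). ∎

### A.3 Proof of Theorem 2

Take $\bar P_r$ from Lemma A.1. The functions $a^{(q)}$ and $a^{(q)}G$ are affine in $v$, and the weights in (A.2) have total one and mean $\eta_P$. Hence
$$
\langle\nu(P,\theta),a^{(q)}\rangle=\mathbb E_P[a^{(q)}(\eta_P)\rho(W,\theta,\eta_P)\mid X]. \tag{A.6}
$$
Part (ii) is now Lemma A.4(i) with $s=0$. Lemma A.1 gives $\nu(\bar P_r,\theta_0)=0$, so (5.1) holds at that pair. ∎

### A.4 Proof of Theorem 3

Set $r=r_N$, $s=s_N$, $\bar P=\bar P_{r_N}$ and $a=a^{(k)}$.

**Step 1.** We first transfer risk bounds to $\mathcal P_N$. Suppose that $(P,\theta)$ satisfies a hypothesis of Lemma A.4 and that $\operatorname{dist}(P,\bar P)=O(N^{-1/2})$. Since $\mu_{\bar P}=\mu_{P_0}$,
$$
\|\mu_P(\cdot,\theta)-\mu_{P_0}(\cdot,\theta)\|_\infty=O(N^{-1/2})=o(s_N).
$$
By Assumption 4, the pairs $(Q_m,\theta)$ of Lemma A.4 lie in $\mathcal P_N$ for large $N$. Letting $m\to\infty$, for every estimator and every bounded measurable $g$,
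$$
\sup_{(Q,\vartheta)\in\mathcal P_N}\mathbb E_Q\,g(\widetilde\theta-\vartheta)\ge\mathbb E_P\,g(\widetilde\theta-\theta). \tag{A.7}
$$

**Step 2.** We next construct a local family to which (A.7) applies. Fix $\tau\in\mathbb R^p$, and put $\delta=\tau/\sqrt N$ and $\theta=\theta_0+\delta$. If $k=0$, take $P_{N,\tau}=\bar P$ and $b=0$.

Otherwise let $b=-D_k^\top\Omega_k^{-1}\varphi_k$. This score is bounded, and
$$
\mathbb E_0[b\mid X]=0,\qquad\mathbb E_0[\varphi_kb^\top\mid X]=-D_k,\qquad\mathbb E_0[bb^\top]=\mathcal I_k .
$$
Define $P^\circ$ by $dP^\circ/d\bar P=1+\delta^\top(b-\mathbb E_{\bar P}[b\mid X])$. The centering term is $O(r)$.

We expand $\langle\nu(P^\circ,\theta),a\rangle$, with remainders that are uniform in $X$. The weights $\bar w_j$ contribute $\mathbb E_{P^\circ}[\Xi(\theta)\mid X]$, where
$$
\Xi(\theta)=\sum_j\bar w_ja(v_j)\rho(W,\theta,v_j).
$$
Lemma A.1 gives $\mathbb E_{\bar P}[\Xi(\theta_0)\mid X]=0$. Both $\Xi$ and its $\theta$-derivative are within $O(h)$ of those of $a(V)\rho(W,\theta,V)$. This contribution is therefore
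$$
\mathbb E_0[a(V)\rho(W,\theta_0,V)b^\top\mid X]\delta+D_k\delta+o(N^{-1/2}).
$$
For the terms $\pi_j$, note that $\eta_{P^\circ}-V=\mathbb E_0[(T-V)b^\top\mid S]\delta+O(N^{-1})$. These terms form central differences of $v\mapsto a(v)\{\mu-G(X,\theta,v)\}$, so they contribute
$$
\mathbb E_0\Big[\nabla_v\big[a(v)\{\mu_0-G(X,\theta_0,v)\}\big]_{v=V}(T-V)b^\top\,\Big|\,X\Big]\delta+o(N^{-1/2}).
$$
The total is $\mathbb E_0[\varphi_kb^\top\mid X]\delta+D_k\delta+o(N^{-1/2})=o(N^{-1/2})$.

We remove this remainder exactly. Use (A.1) to add $\xi(X)^\top a(\eta_{P^\circ})$ to $\mu_{P^\circ}(\cdot,\theta)$, leaving $\eta_{P^\circ}$ and the law of $S$ unchanged. This changes $\langle\nu,a\rangle$ by
$$
\mathbb E_{P^\circ}[a(\eta_{P^\circ})a(\eta_{P^\circ})^\top\mid X]\,\xi .
$$
The matrix has a bounded inverse by Assumption 2(b). So some $\xi=o(N^{-1/2})$ yields a law $P_{N,\tau}$ with
$$
\langle\nu(P_{N,\tau},\theta),a\rangle=0,\qquad \big\|dP_{N,\tau}/d\bar P-1-N^{-1/2}\tau^\top b\big\|_\infty=o(N^{-1/2}), \tag{A.8}
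$$
and $P_{N,0}=\bar P$.

In all cases $t=O(N^{-1/2})$. For large $N$, Lemma A.4(i) applies if $\sqrt Nr_N^2\to\infty$ and $k=q$. Lemma A.4(ii) applies if $\sqrt Nr_Ns_N\to\infty$ and $k=1$. Thus (A.7) holds at $(P_{N,\tau},\theta_0+\tau/\sqrt N)$.

**Step 3.** Expanding the logarithm in (A.8) gives, under $\bar P^N$,
$$
\log\frac{dP_{N,\tau}^N}{d\bar P^N}=\tau^\top\Delta_N-\tfrac12\tau^\top\mathcal I_k\tau+o_P(1),\qquad\Delta_N=\frac1{\sqrt N}\sum_{i=1}^N\{b(W_i)-\mathbb E_{\bar P}b\}\overset d\to\mathcal N(0,\mathcal I_k).
$$
For experiments with this expansion and nonsingular $\mathcal I_k$, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that every estimator satisfies
$$
\sup_{\mathcal T\text{ finite}}\ \liminf_N\ \max_{\tau\in\mathcal T}\ \mathbb E_{P_{N,\tau}}\ell\big(\sqrt N(\widetilde\theta-\theta_0)-\tau\big)\ge\int\ell\,d\mathcal N(0,\mathcal I_k^{-1}).
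$$
With (A.7), this proves (5.2).

If $\mathcal I_k\tau=0$ for some $\tau\ne0$, the likelihood ratio tends to one. Then $P_{N,\tau}^N$ and $\bar P^N$ merge in total variation. Under one of them, the estimation error is at least $|\tau|/(2\sqrt N)$ with probability at least $\frac12-o(1)$. Since $\tau$ can be scaled up arbitrarily, (A.7) rules out uniform root-$N$ consistency. This proves (i).

**Step 4.** In each regime of (ii), part (i) applies to the stated $k$, and $\sqrt Nb_{N,k}\to0$. Theorem 1(iii) holds along every sequence in $\mathcal P_N$. The maximal risk of $\widehat\theta_k$ therefore converges to the bound.

For (iii), if either condition fails, apply (i) along a subsequence. Suppose both hold.

- If $r_N^2+r_Ns_N=O(N^{-1/2})$, use $\widehat\theta_{\mathsf K}$.
- If $r_Ns_N=O(N^{-1/2})$ but $r_N^2\neq O(N^{-1/2})$, then $\mathcal I_q$ is nonsingular. Use $\widehat\theta_q$.
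- If $r_Ns_N\ne O(N^{-1/2})$, then $\mathcal I_1$ is nonsingular, and either $q\ge1$ or $r_N^2=O(N^{-1/2})$. Use $\widehat\theta_1$.

Theorem 1 gives the rate $N^{-1/2}$ in each case. ∎

### A.5 Proof of Theorem 4

The upper bounds follow from Theorem 1. For the lower bounds it suffices to treat each term separately.

*The term $N^{-1/2}$.* Let $\theta=\theta_0+\tau/\sqrt N$. Use (A.1) to subtract $\mathbb E_0[\rho(W,\theta,V)\mid X,V]=O(|\tau|/\sqrt N)$ from $\mu_{P_0}(\cdot,\theta)$. The resulting law $Q$ satisfies the CMR at $\theta$. For large $N$, both $(Q,\theta)$ and $(P_0,\theta_0)$ lie in $\mathcal P_N$. Moreover $\chi^2(Q^N,P_0^N)\le e^{C|\tau|^2}-1$. A small fixed $\tau\neq0$ gives the two-point bound.

*The terms $r_Ns_N$ and $r_N^2$ for a flat link.* Here $\bar P=P_0$. A connected set that contains $\theta_0$ and another point has a point at every small distance from $\theta_0$. In cases (b) and (c), choose a solution $\theta$ of the $a^{(1)}$ equations at distance $t=\epsilon_0r_Ns_N$. In case (c), also choose a solution of the $a^{(d+1)}$ equations at distance $t=\epsilon_0r_N^2$.

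By (A.6) and Lemma A.4, inequality (A.7) holds at both $(P_0,\theta_0)$ and $(P_0,\theta)$. The data have the same law in the two pairs. So the error is at least $t/2$ with probability at least $1/2$ in one of them.

*The term $r_N^2$ for a curved link.* Apply the same argument to $(\bar P,\theta_0)$ and $(\bar P,\theta)$, for any $\theta$ with $|\theta-\theta_0|=\epsilon_0r_N^2$.

Finally, let $G=0$ and let $R$ be affine in $\theta$. If $\mathcal I_k\tau=0$, then $D_k(X)\tau=0$ almost surely. A segment through $\theta_0$ in direction $\tau$ then solves the $a^{(k)}$ equations. Hence (a)–(c) are exhaustive. ∎

### A.6 Proof of Lemma A.1

For $j\in\mathcal B_{\mathsf c}$, let $w_j^0=\prod_{i=1}^d\{\frac13+\frac12(j_i-\mathsf c_i)u_i\}$, and let $w^0_j=0$ otherwise. These weights are functions of $V$ and are at least $12^{-d}$ on the block. They have total one and mean $V$.

Write $G_j=G(X,\theta_0,v_j)$. The CMR gives $\mathbb E_0[\mu_0\mid X,V]=G(X,\theta_0,V)$. Hence
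$$
\nu^0_{c,j}:=\mathbb E_0[1_cw_j^0(\mu_0-G_j)\mid X]=\mathbb E_0\big[1_cw^0_j\{G(X,\theta_0,V)-G_j\}\mid X\big]=O(h^{d+1}),
$$
and $\nu^0=0$ for a flat link. Define
$$
\sigma_0=\frac{\mu_0-G(X,\theta_0,V)}{\operatorname{Var}_0(\mu_0\mid X,V)\,f(V\mid X)} .
$$
It is bounded by Assumptions 2(b) and 2(d). For any bounded $g(X,V)$,
$$
\mathbb E_0[\sigma_0g\mid X]=0,\qquad\mathbb E_0[\sigma_0g\,(\mu_0-G_j)\mid X]=\int_{[0,1]^d} g(X,v)\,dv. \tag{A.9}
$$
For $l\in\mathcal B_{\mathsf c}$, let $p_l(u)=1+12(l-\mathsf c)^\top u$. Over $[-\frac12,\frac12]^d$ we have $\int p_l\,du=1$ and $\int p_l\,u\,du=l-\mathsf c$. Put
$$
\Pi_j=w_j^0-\sigma_0h^{-d}\sum_{l\in\mathcal B_{\mathsf c}}\nu^0_{\mathsf c,l}\,p_l(u)\big[\mathbf 1\{j=l\}-\pi_j(l-\mathsf c-u)\big].
$$
This array is supported in $\mathcal B_{\mathsf c}$ and has three properties.

1. $\Pi_j=w_j^0+O(h)$.
2. $\sum_j\Pi_j(v_j-V)=0$, because $v_l-V=h(l-\mathsf c-u)$.
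3. $\mathbb E_0[1_c\Pi_j(\mu_0-G_j)\mid X]=0$. Indeed, linearity of $\pi_j$ gives $\int p_l(u)\pi_j(l-c-u)\,du=0$. By (A.9), the expectation equals $\nu^0_{c,j}-\nu^0_{c,j}$.

Let $z=\sum_j\Pi_j=1+O(h)$. It is a function of $S$, and $\mathbb E_0[z\mid X]=1$ by (A.9). Take $d\bar P_r=z\,dP_0$ and $\bar w_j=\Pi_j/z$. For a flat link, $z=1$. ∎

### A.7 Proof of Lemma A.2

Let $\delta_j$ be the unit array at node $j$. We use the following fact. On a box with at most $M$ points per side, an array $y$ with sum zero can be written as
$$
y=\sum_i\sum_j\phi_i(j)(\delta_{j+e_i}-\delta_j),\qquad\|\phi_i\|_\infty\le2M\|y\|_\infty, \tag{A.10}
$$
where the inner sum is over edges of the box and $\phi$ is linear in $y$.

To see this, let $y^i$ be $y$ averaged over its first $i$ coordinates, so that $y^0=y$ and $y^d=0$. The array $y^{i-1}-y^i$ sums to zero along each line in direction $i$. Take $\phi_i$ to be minus its partial sums along those lines.

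*Proof of (i).* Put $m_c=\langle\nu_c,1\rangle$. Apply (A.10) to $\sum_cm_c\delta_c$ on the whole grid, with $M=n+2$. Apply it also to each $\nu_c-m_c\delta_c$ on $\mathcal B_c$, with $M=3$. An edge lies in at most $3^d$ blocks. Hence $\nu$ has the form (A.10) with $\|\phi_i\|_\infty\le Cth^{d-1}$. Assign each edge term to one block that contains the edge.

*Proof of (ii).* Pairing this representation with the $i$th coordinate function gives $h\sum_j\phi_i(j)=0$. Apply (A.10) to $\phi_i$ on its own box $\{j:j_i\le n\}$. This gives
$$
\nu=\sum_{i,l}\sum_j\phi_{il}(j)\big(\delta_{j+e_i+e_l}-\delta_{j+e_i}-\delta_{j+e_l}+\delta_j\big),\qquad\|\phi_{il}\|_\infty\le Cth^{d-2}.
$$
Each second difference is balanced. It occupies at most three consecutive nodes of the grid in each direction, so it lies in some block. Assign it to one such block. Each block receives a bounded number of terms. ∎

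### A.8 Proof of Lemma A.3

This is a conditional form of the theorem of Dvoretzky, Wald and Wolfowitz (1951); see Dynkin and Evstigneev (1976). We include the extreme-point argument of Lindenstrauss (1966).

Consider all $S$-measurable nonnegative weights $w'$ that sum to one and give the same value of $\mathbb E_P[\sum_ew'_eF_e\mid X]$ as $w$. They form a nonempty, convex, weak-$*$ compact subset of $L^\infty$. By the Krein–Milman theorem, it has an extreme point $w'$.

Suppose $w'$ is not $\{0,1\}$-valued. Then there are $e\ne e'$, $\epsilon>0$ and an event $B\in\sigma(S)$ of positive probability on which $w'_e,w'_{e'}\ge\epsilon$. Let $M$ be the dimension of $F_e$, and let $V_1$ be the first coordinate of $V$. Form the $M\times(M+1)$ matrix with columns
$$
\mathbb E_P[1_B(F_e-F_{e'})V_1^l\mid X],\qquad l=0,\dots,M.
$$
Gaussian elimination gives a measurable unit vector $\xi(X)$ in its null space. Put $y=1_B\sum_l\xi_l(X)V_1^l$.

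The variable $y$ is bounded. It is nonzero almost surely on $B$, because $V_1$ has a density given $X$. Adding a small multiple of $y$, of either sign, to $w'_e$ and subtracting it from $w'_{e'}$ preserves all constraints. This contradicts extremality. ∎

### A.9 Proof of Lemma A.4

We first construct $S$-measurable numbers $w_j^*\ge0$ and $\mu_j^*$ for $j\in\mathcal B_{\mathsf c}$, with $w^*_j=0$ elsewhere and $|\mu^*_j-\mu|\le s/4$, such that
$$
\sum_jw_j^*=1,\quad\sum_jw_j^*v_j=\eta_P,\quad\sum_jw_j^*\mu_j^*=\mu,\quad\mathbb E_P[w_j^*(\mu_j^*-G_j)\mid X]=0\ \text{ for all }j. \tag{A.11}
$$
We then turn these weights into laws. Under either hypothesis, $t\le C\epsilon_0h$. Write $P_c=P(\mathsf c=c\mid X)\asymp h^d$.

**Step 1.** We show that $\nu$ has size $Ct$. Put $\nu_{c,j}=\mathbb E_P[1_cw_j(\mu-G_j)\mid X]$. The differences $\eta_P-V$, $\mu-\mu_0$ and $G_j-G(X,\theta_0,v_j)$ are all $O(t)$.

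By Lemma A.1, the part of $\nu_{c,j}$ due to $\bar w_j$ is $O(th^d)$. The part due to $\pi_j$ is $O(th^{d-1})$. Its sum over $j$ is $O(th^d)$, because $\mu$ cancels and $G_{c+e_i}-G_{c-e_i}=O(h)$. For small $\epsilon_0$, we also have $w_j\ge12^{-d}/4$ on $\mathcal B_{\mathsf c}$.

**Step 2.** Suppose (ii) holds. Take $\beta_c$ from Lemma A.2(i), and set
$$
w_j^*=w_j,\qquad\mu_j^*=\mu-\frac{\beta_{\mathsf c,j}}{P_{\mathsf c}\,w_j}.
$$
Then $|\mu_j^*-\mu|\le Ct/h\le C\epsilon_0s\le s/4$. Equations (A.11) follow from $\langle\beta_c,1\rangle=0$ and $\sum_c\beta_c=\nu$.

**Step 3.** Suppose (i) holds. We first adjust the weights so that the residual array is balanced. For a flat link it already is, and we put $\kappa_c=0$ and $\nu'=0$.

Otherwise, for an affine function $a$, let $\omega_c(a)$ be $h^{-2}$ times the orthogonal projection of $(a(v_j)G_j)_{j\in\mathcal B_c}$ onto the balanced arrays on $\mathcal B_c$. Write $|a|$ for the norm of the coefficients of $a$. By Taylor's theorem, $\omega_c(a)$ is the projection of
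$$
\tfrac12(j-c)^\top\nabla_v^2(aG)(X,\theta_0,v_c)(j-c)+O(h|a|).
$$
A nonzero quadratic form is not affine on $\{-1,0,1\}^d$. So, for every $v$ in cell $c$,
$$
C^{-1}|\nabla_v^2(aG)(X,\theta_0,v)|-Ch|a|\ \le\ |\omega_c(a)|\ \le\ C|a| .
$$

Let $\mathcal A$ be the span of the last $d+1-q$ coordinates of $(1,v^\top)$. Define $\Gamma(a,a')=\sum_cP_c\,\omega_c(a)^\top\omega_c(a')$. For small $h$, $\Gamma(a,a)\ge C^{-1}|a|^2$ on $\mathcal A$. For a curved link this follows from Assumption 3. For an affine link with slope $g$ and $a(v)=\alpha^\top v$, it follows from $|\alpha g^\top+g\alpha^\top|^2\ge2\lambda^2|\alpha|^2$.

Step 1 gives $|\langle\nu,a\rangle|\le Ct|a|$ for affine $a$. Hence there is $a^*\in\mathcal A$, depending measurably on $X$, with $|a^*|\le Ct/h^2$ and
$$
h^2\Gamma(a^*,a)=\langle\nu,a\rangle\quad\text{for all }a\in\mathcal A .
$$
Put $\kappa_c=\omega_c(a^*)$. Adding $\kappa_{\mathsf c,j}$ to $w_j$ adds to the residual array the terms
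$$
\nu'_{c,j}=\kappa_{c,j}\,\mathbb E_P[1_c(\mu-G_j)\mid X].
$$
Because $\kappa_c$ is balanced, for every affine $a$,
$$
\langle\nu'_c,a\rangle=-P_c\langle\kappa_c,aG\rangle=-h^2P_c\,\omega_c(a^*)^\top\omega_c(a). \tag{A.12}
$$
With $\nu'=\sum_c\nu'_c$, this gives $\langle\nu+\nu',a\rangle=0$ on $\mathcal A$. For the coordinates of $a^{(q)}$, we have $\omega_c(a)=0$, and $\langle\nu,a\rangle=0$ by hypothesis. Thus $\nu+\nu'$ is balanced.

It also has size $Ct$. The CMR under $P_0$ and $\operatorname{dist}(P,P_0)=O(h)$ give $\mathbb E_P[1_c(\mu-G_j)\mid X]=O(h^{d+1})$. Hence $|\nu'_{c,j}|\le Cth^{d-1}$. Equation (A.12) with $a=1$ gives $|\langle\nu'_c,1\rangle|\le Cth^d$.

**Step 4.** Still under (i), we remove the balanced residual. Lemma A.2(ii) gives $\nu+\nu'=\sum_c\gamma_c$. Assumption 2(d) implies $\operatorname{Var}_0(\mu_0\mid\mathsf c,X)\ge\lambda$. Therefore $\operatorname{Var}_P(\mu\mid\mathsf c,X)\ge\lambda/2$ for small $\epsilon_0$. Define
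$$
\sigma=\frac{\mu-\mathbb E_P[\mu\mid\mathsf c,X]}{P_{\mathsf c}\operatorname{Var}_P(\mu\mid\mathsf c,X)} .
$$
Then $|\sigma|\le Ch^{-d}$, and $\mathbb E_P[1_c\sigma(\mu-G_j)\mid X]=1$ for all $c$ and $j$. Set
$$
w_j^*=w_j+\kappa_{\mathsf c,j}-\sigma\gamma_{\mathsf c,j},\qquad\mu_j^*=\mu .
$$
The changes to $w_j$ are at most $Ct/h^2\le C\epsilon_0$, so $w^*_j\ge0$ for small $\epsilon_0$. They are balanced, which gives the first three equations in (A.11). The last equation reads $\nu+\nu'-\sum_c\gamma_c=0$.

**Step 5.** We now construct $Q_m$ under either hypothesis. For $j\in\mathcal B_{\mathsf c}$, let $L_j=L[(v_j-\eta_P,\ \mu_j^*-\mu)]$. By (A.1) and (A.11),
$$
|L_j|\le C(r+s)\le\tfrac12,\qquad\sum_jw_j^*L_j=0 .
$$
Let $g_1,g_2,\dots$ be bounded functions that are dense in $L^1(P)$. Apply Lemma A.3 with weights $w^*$ to the choices $j-\mathsf c\in\{-1,0,1\}^d$. For choice $j$, let the vector $F$ list $\mathbf 1\{j=i\}(\mu_j^*-G_j)$ for every node $i$, and $\mathbb E_P[g_lL_j\mid S]$ for $l\le m$. We obtain a measurable node $j(S)\in\mathcal B_{\mathsf c}$ with
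$$
\mathbb E_P\big[\mathbf 1\{j(S)=i\}(\mu_i^*-G_i)\mid X\big]=0\ \text{ for all }i,\qquad\mathbb E_P[g_lL_{j(S)}]=0\ \text{ for }l\le m. \tag{A.13}
$$

Let $dQ_m=(1+L_{j(S)})\,dP$. By (A.1), $S$ has the same law as under $P$, and
$$
\eta_{Q_m}=v_{j(S)},\qquad\mu_{Q_m}(\cdot,\theta)=\mu^*_{j(S)} .
$$
The three norm bounds in the lemma follow. The first stage $\eta_{Q_m}$ takes finitely many values, so the first part of (A.13) is exactly the CMR under $Q_m$. Hence $(Q_m,\theta)\in\mathcal M$.

The densities $dQ_m/dP$ are at most $3/2$. The second part of (A.13) therefore gives $\mathbb E_{Q_m}g\to\mathbb E_Pg$ for every $g\in L^1(P)$. For $N$ observations, the same convergence holds for products $\prod_{i=1}^Ng^{(i)}(W_i)$. Linear combinations of such products are dense in $L^1(P^N)$, and the product densities are at most $(3/2)^N$. So the convergence holds for every bounded statistic. ∎
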